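# Diversity Collapse Survives KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how policy gradient training loses diversity among equally good solutions. In a softmax bandit with $K$ good arms, Dang et al. (2025) showed that REINFORCE and GRPO approach single-arm policies along a subsequence, provided the step size $\eta$ is small and the KL coefficient $\beta$ is zero. We prove that collapse occurs for every $\eta>0$ and on an interval of positive $\beta$. Their GRPO update converges almost surely to one arm. For REINFORCE, the long-run mass outside the leading arm is $\exp(-\Theta(1/\beta))$. We determine the exponent exactly for $K=2$ and within a factor of four for all $K$. For small steps with $\eta/\beta$ fixed, we find the entire long-run law of the policy, for all $K$ and a general class of advantage rules. The logits follow an explicit Gaussian mixture, and REINFORCE multiplies the odds that two correct samples coincide by exactly $e^{\eta/(2\beta)}$. With a uniform reference policy, this gives a sharp collapse threshold at $\eta/\beta=2\log K$.

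## 1 Introduction

Repeated sampling helps a reasoning model only if its samples differ. Reinforcement learning (RL) with a correctness reward often narrows the range of solutions a model produces, and the usual safeguard is a KL penalty toward the initial policy. The safeguard looks sound, since the maximizer of the penalized objective keeps all correct solutions in their original proportions.

Dang et al. (2025) formalized this picture in a bandit with $K$ good arms and one bad arm. Their main theorem states that, without a KL penalty and with small steps, REINFORCE and GRPO satisfy
$$\limsup_{t\to\infty}\max_{i\le K}p_i^{(t)}=1\quad\text{almost surely.}$$
They also show that *if* REINFORCE converges under a KL penalty, its limit preserves the initial proportions of the good arms. However, sampling noise does not vanish at that limit, so convergence cannot be taken for granted. This leads to our question:

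> *How much diversity does a KL penalty preserve when the policy is trained on its own samples?*

We find that the answer depends on the ratio of noise to regularization.

- **Collapse persists under a KL penalty.** We remove both the assumption $\beta=0$ and the small-step assumption from the collapse theorem. We also replace its subsequential conclusion by convergence for GRPO and by quantitative time averages for REINFORCE (§4).
- **The remaining diversity has a closed form.** For small steps, the long-run law depends on the algorithm through one number, $s=v\eta/(2\beta)$, where $v$ measures the advantage noise on good arms. Collapse sets in when $s$ passes the logarithm of the effective number of good arms (§5).

Complete proofs are in the appendices.

## 2 Related Works

**Collapse without regularization:** Following Dang et al. (2025), Sinha et al. (2026), Lochab et al. (2026) and d'Aliberti et al. (2026) analyze how softmax policy gradients amplify differences between equally rewarded outcomes. Q. Huang et al. (2026) study concentration at the level of strategies. Our subject is whether collapse persists against a restoring force.

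**Collapse with regularization:** The closest work in spirit is Ruiz Luyten and van der Schaar (2026). They study replicator dynamics with Wright–Fisher noise and report that a weak entropy bonus leaves an invariant measure concentrated on low-diversity policies. We treat a different process, the sampled gradient update on logits, and obtain fixed-step exponents and an explicit limiting law. A. Huang et al. (2026) prove that exact gradients can temporarily lose coverage of the optimal response despite a KL penalty. The effect studied here occurs among optimal responses and persists in the long run. Che et al. (2026) study failure of the KL anchor, including under group filtering, in a model with abstention.

**Stochastic gradient bandits:** Mei et al. (2024) prove convergence to optimal reward at any constant step size, and Robertson et al. (2025) allow tied means. Baudry et al. (2025) and Lattimore (2026) study how the step size affects regret, the latter through a diffusion model. Conservation of the logit sum and exponential test functions are familiar tools in this literature, and we use both. Our GRPO argument adapts the classical monopoly argument for strongly reinforced urns (see Davis, 1990).

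## 3 Preliminaries and Setup

### 3.1 Bandit and Policy

We use the model of Dang et al. Arms $1,\dots,K$, with $K\ge2$, give reward $1$. The bad arm $b=K+1$ gives reward $0$. The policy is $p=\operatorname{softmax}(\theta)$, and its initial value $p^0=\operatorname{softmax}(\theta^0)$ is also the reference policy. Write
$$q=p_b,\qquad \pi_j=\frac{p_j}{1-q}\ \ (j\le K),\qquad \varepsilon=1-\max_{j\le K}p_j,\qquad L=\log\frac1{\min_jp_j^0}.$$
Thus $\pi$ is the policy conditioned on a good arm, and $\varepsilon$ is the mass outside the leading good arm. Time averages are denoted $\langle f\rangle_T=T^{-1}\sum_{t<T}f(\theta^{(t)})$.

### 3.2 REINFORCE and GRPO

Each step draws $I_1,\dots,I_G$ independently from $p$, observes rewards $r_k$, forms advantages $A_k$, and applies
$$\Delta\theta=\frac\eta G\sum_{k=1}^GA_k(e_{I_k}-p)-\eta\beta\,\nabla_\theta\mathrm{KL}(p\,\|\,p^0).\tag{1}$$
REINFORCE has $G=1$ and $A_1=r_1$. GRPO has $G\ge2$ and standardizes the rewards by their group mean and standard deviation.

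Dang et al. skip the GRPO update when all rewards in the group agree. In §4 this means that $\theta$ is left unchanged. The alternative, which sets $A_k=0$ and still takes the KL step, is covered in §5.

## 4 Diversity Collapse with KL Regularization

Define
$$\chi(x)=1-\frac{1-e^{-x}}x,\qquad \Phi(\eta)=\int_0^1\chi(2a\eta)\,da.$$
The function $\chi(x)=\int_0^1(1-e^{-xt})\,dt$ is increasing and concave, so $0<\Phi(\eta)\le\chi(\eta)<1$. For small steps, $\Phi(\eta)=\eta/2+O(\eta^2)$.

**Theorem 1 (Collapse under a KL Penalty).** Fix any $K\ge2$, any initial logits, and any $\eta>0$.

**(a)** Under GRPO with $0\le\beta<\sqrt{G-1}/(2GL)$, almost surely there is a good arm $i$ with $p_i^{(t)}\to1$.

**(b)** Under REINFORCE there are $C,\beta_0>0$, depending only on $\eta$ and $p^0$, such that for all $\beta\in[0,\beta_0]$ and $T\ge1$,
$$\mathbb E\langle\varepsilon\rangle_T\le C\left(T^{-1/4}+e^{-\chi(\eta)/(12\beta)}\right).$$
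The last term is $0$ when $\beta=0$.

**(c)** Under REINFORCE, for every $\delta>0$ and all sufficiently small $\beta>0$, almost surely
$$e^{-(\Phi(\eta)+\delta)/\beta}\le\liminf_{T\to\infty}\langle\varepsilon\rangle_T\le\limsup_{T\to\infty}\langle\varepsilon\rangle_T\le e^{-(\Phi_K-\delta)/\beta}.$$
Here $\Phi_2=\Phi(\eta)$, and $\Phi_K=\chi(\eta)/4\ge\Phi(\eta)/4$ for $K\ge3$.

At $\beta=0$, parts (a) and (b), with Fatou's lemma, recover the collapse theorem of Dang et al. at every step size. For small positive $\beta$, part (c) shows that $\pi^{(t)}$ almost surely does not converge to $\pi^0$. The convergence hypothesis of their diversity preservation theorem therefore fails in this range.

The two algorithms collapse for different reasons. Each GRPO update that is not skipped reinforces the sampled good arms by a definite amount, which a weak penalty cannot cancel. Under REINFORCE, both the noise and the KL gradient are small near a single-arm policy. The process keeps leaving such policies, but so slowly that it spends nearly all its time near them.

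## 5 Noise–Regularization Tradeoff

We now allow each good arm to pay an independent Bernoulli$(\rho)$ reward, with $\rho\in(0,1]$. We apply (1) at every step, with any advantage rule of the form
$$A_k=A\Big(r_k,\sum_lr_l\Big),\qquad A(1,m+1)>A(0,m)\quad(0\le m<G).\tag{2}$$
Condition (2) says that turning a sample's failure into a success raises its advantage. The *noise level* of the rule is
$$v=G^{-2}\,\mathbb E\sum_kA_k^2,\qquad r_1,\dots,r_G\text{ i.i.d. Bernoulli}(\rho).$$

| Rule | Noise level $v$ |
|---|---|
| REINFORCE as in §3 | $1$ |
| REINFORCE with batch size $G$ | $\rho/G$ |
| GRPO with the KL step on every group | $(1-\rho^G-(1-\rho)^G)/G$ |

For $s\ge0$, define a random policy $\pi^\infty$ on the good arms. Draw a pair of good arms with
$$\Pr(i_1=i,\ i_2=j)\propto\pi_i^0\pi_j^0\,e^{s\mathbf 1\{i=j\}}.$$
Independently draw $\xi\sim N(0,I_K)$, and set
$$\pi^\infty=\operatorname{softmax}\big(\log\pi^0+s(e_{i_1}+e_{i_2})+\sqrt s\,\xi\big).\tag{3}$$

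**Theorem 2 (Long-Run Law of the Policy).** Fix the bandit, $p^0$, a rule satisfying (2), and $\tau>0$. Let $\beta=\eta/(2\tau)$ and $s=v\tau=v\eta/(2\beta)$. For every continuous function $\varphi$ on the closed simplex, there is a deterministic $e(\eta)$, tending to $0$ as $\eta\to0$, such that almost surely
$$\limsup_{T\to\infty}\big|\langle\varphi(\pi)\rangle_T-\mathbb E\varphi(\pi^\infty)\big|\le e(\eta),\qquad\limsup_{T\to\infty}\langle q\rangle_T\le e(\eta).$$

Let $K_{\rm eff}=1/\sum_j(\pi_j^0)^2$ be the effective number of good arms under the reference policy.

**Corollary 3 (Sharp Threshold).** The probability that two samples from $\pi^\infty$ coincide is
$$\mathbb E\sum_j(\pi_j^\infty)^2=\frac{e^s}{e^s+K_{\rm eff}-1}.$$
Along any sequence of instances, $\mathbb E\max_j\pi_j^\infty$ tends to $1$ if $s-\log K_{\rm eff}\to+\infty$, and to $0$ if $s-\log K_{\rm eff}\to-\infty$.

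For example, take REINFORCE with 100 initially equiprobable good arms. The collision probability starts at $0.01$. Its limiting value is about $0.03$ when $\eta/\beta=2$, and above $0.99$ when $\eta/\beta=20$.

Theorem 2 also shows that the treatment of unanimous groups matters for GRPO. With deterministic rewards, keeping the KL step on these groups gives $v=0$ and $\pi^\infty=\pi^0$. Skipping it gives complete collapse by Theorem 1(a). If $\rho<1$, then $v>0$, and diversity is lost even when the KL step is kept.

## 6 Discussion

In this model, a positive KL coefficient alone does not protect diversity. For small steps and many good arms, the dividing value is $\beta\approx v\eta/(2\log K_{\rm eff})$. A more diverse initialization lowers this value only logarithmically, whereas reducing $v\eta$ lowers it proportionally.

Our results concern tabular logits and the exact KL gradient, as in Dang et al. The REINFORCE results describe time averages, and Theorem 2 gives no rate in $T$. At fixed $\eta$ with $K\ge3$, we do not close the gap of at most a factor of four between the exponents in Theorem 1(c).

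## A Proof of Theorem 1

### A.1 Notations and Setup

Put $z=\theta-\theta^0$, $\bar z=p\cdot z$, $\ell_j=z_j-\bar z$, and $H(p)=\operatorname{diag}(p)-pp^\top$. The KL gradient is $H(p)z$, with coordinates $p_j\ell_j$. Every update preserves $\sum_jz_j=0$.

We have $\ell_j=\log(p_j/p_j^0)-\mathrm{KL}(p\|p^0)$, where $0\le\mathrm{KL}\le L$, and $\sum_jp_j\ell_j=0$. Hence
$$|\ell_j-\log p_j|\le L,\qquad\bar z\ge\max_jz_j-L,\qquad\sum_jp_j|\ell_j|\le2L.\tag{4}$$

Let $P$ be the transition operator. Expectations of increments are conditional on the current state. If $f$ is bounded on the reachable states, telescoping and Azuma's inequality give, for each fixed $k$,
$$|\mathbb E\langle P^kf-f\rangle_T|\le\frac{2k\sup|f|}T,\qquad\langle P^kf-f\rangle_T\to0\quad\text{a.s.}\tag{5}$$

### A.2 Collapse of GRPO

*Proof of Theorem 1(a).* The state is frozen between updates and $0<q<1$, so infinitely many updates occur almost surely. Consider an update with $m\in\{1,\dots,G-1\}$ bad samples. Given $m$, the good samples are i.i.d. from $\pi$. Their logits receive total reinforcement $\frac\eta G\sqrt{m(G-m)}$, and the bad logit loses this amount.

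If all the good samples equal $i$, then by (4) each difference $\theta_i-\theta_j$, $j\ne i$, increases by at least
$$c=\eta\left(\frac{\sqrt{G-1}}G-2\beta L\right)>0.$$
Start from any state and let $i$ be a leading good arm. After $n$ consecutive updates of this kind, $\pi_i\ge(1+Ke^{-cn})^{-1}$. So all future updates are of this kind with probability at least
$$\prod_{n\ge0}(1+Ke^{-cn})^{-G}>0,$$
and in that case $p_i\to1$. The conditional probability of convergence to a good arm is therefore always bounded below by a positive constant. Lévy's zero–one law completes the proof. ∎

### A.3 Collapse of REINFORCE

Assume $\beta\le1$. All inequalities concern reachable states. Positive constants $c,C$ may depend on $\eta$, $p^0$ and auxiliary choices, but not on $\beta$, $T$ or the state.

Let $i$ be a leading good arm and $\mathcal J$ the set of other good arms. Define
$$d=\sum_{j\in\mathcal J}p_j,\qquad w_j=\frac{p_j}d\ \ (j\in\mathcal J),\qquad g=\log\frac{p_i}d,\qquad u=\beta g.$$
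Then $\varepsilon=d+q$ and $g\ge-\log K$. Lemma A.1 below gives $p_i\ge c$, $ce^{-g}\le d\le e^{-g}$ and $|u|\le C$. It also gives a constant $B$ bounding the one-step change of each $\log(\pi_j/(1-\pi_j))$, and hence of their maximum $g$.

Our test functions are
$$F(g)=\exp\int_0^g\alpha(\beta t)\,dt,\qquad W=\frac{qp_i}{d^2},$$
where $\alpha:\mathbb R\to(0,1]$ is Lipschitz and bounded away from zero. Put $\Gamma(a)=\chi(2a\eta)$ if $K=2$, and $\Gamma(a)=(2a-1)\chi(\eta)$ if $K\ge3$. With $a=\alpha(u)$, Lemma A.3 states that
$$(PF-F)/F\ge d\big[a\eta(1+\|w\|_2^2)(\Gamma(a)-u)-o(1)\big]-Cq,\tag{6}$$
$$(PF-F)/F\le d\big[a\eta(1+\|w\|_2^2)(\chi(2a\eta)-u)+o(1)\big]+Cq,\tag{7}$$
$$(PW-W)/W\le d\big[\eta(1+2\|w\|_2^2)(\chi(3\eta)-u)+o(1)\big].\tag{8}$$
Here $o(1)$ tends to zero uniformly as $\beta+e^{-g}\to0$. We first deduce the theorem and then prove the lemmas.

*Proof of Theorem 1(b) and the upper bound in (c).* Suppose that $\Gamma(\alpha(u))-u$ is bounded below by a positive constant on $[0,u_1]$. By (6) there is $g_0>0$ such that, for small $\beta$,
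$$PF-F\ge cdF-CqF\qquad\text{whenever }g\ge g_0\text{ and }\beta g\le u_1.$$
Choose any $g_1\ge g_0+2B$ with $\beta g_1\le u_1$. Let $\hat F$ be $F$ evaluated at $g$ clipped to $[g_0,g_1]$. There are three cases, with constants independent of $g_1$.

- If $g<g_0$, then $\hat F$ is at its minimum, so $P\hat F-\hat F\ge0$.
- If $g_0\le g\le g_1-B$, then $P\hat F-\hat F\ge PF-F\ge cd-CqF(g_1)$.
- If $g>g_1-B$, then $d\le Ce^{-g_1}$. The function $\hat F$ is $F(g_1)$-Lipschitz in $g$, and $\mathbb E|\Delta g|\le C(d+q)$ by Lemma A.3. Hence $P\hat F-\hat F\ge-CF(g_1)(e^{-g_1}+q)$.

Together these give
$$c\,d\,\mathbf 1\{g\ge g_0\}\le P\hat F-\hat F+CF(g_1)(e^{-g_1}+q).\tag{9}$$

Next suppose $g<g_0$. Sampling the leader $i$ raises every $\theta_i-\theta_j$, $j\neq i$, by at least $\eta d-2\eta\beta L$. For small $\beta$ this is at least a positive constant. Repeating this sample a bounded number of times brings $g$ into $[g_0,g_0+B]$, and the probability of doing so is bounded below. Thus, for some constant $n$,
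$$\mathbf 1\{g<g_0\}\le C\sum_{k=1}^nP^k\big(d\,\mathbf 1\{g\ge g_0\}\big).$$
Combining this with (5) and (9) yields
$$\mathbb E\langle\varepsilon\rangle_T\le CF(g_1)\big(T^{-1}+e^{-g_1}+\mathbb E\langle q\rangle_T\big),\tag{10}$$
$$\limsup_T\langle\varepsilon\rangle_T\le CF(g_1)\big(e^{-g_1}+\limsup_T\langle q\rangle_T\big)\quad\text{a.s.}\tag{11}$$

For (b), take $\alpha\equiv2/3$, so that $\Gamma(\alpha)\ge\chi(\eta)/3$. Take $u_1=\chi(\eta)/4$ and $g_1=\min\{\log T,u_1/\beta\}$. If $g_1<g_0+2B$, the claim holds by enlarging $C$. Otherwise (10) and Lemma A.2 bound $\mathbb E\langle\varepsilon\rangle_T$ by
$$Ce^{2g_1/3}\left(\frac{\log(1+T)}T+e^{-g_1}+e^{-1/(2\beta)}\right)\le C\left(T^{-1/4}+e^{-\chi(\eta)/(12\beta)}\right).$$

For (c), take a small $\delta>0$ and $u_1=\Gamma(1)-\delta$. Let $\alpha(u)=\Gamma^{-1}(u+\delta)$ on $[0,u_1]$, extended by constants. This function is Lipschitz because $\Gamma'$ is bounded away from zero on $[0,1]$. Set $g_1=u_1/\beta$. Since $u_1<1$, Lemma A.2 and (11) give
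$$\limsup_T\langle\varepsilon\rangle_T\le C\exp\left(-\frac1\beta\int_0^{u_1}(1-\alpha(u))\,du\right).$$
As $\delta\to0$, the integral tends to $\int_0^1\max\{\Gamma(a),0\}\,da=\Phi_K$. ∎

*Proof of the lower bound in Theorem 1(c).* For $\beta>0$ the reachable set is bounded by Lemma A.1, so (5) applies to $F$ and $W$.

We first control the influence of the bad arm. Fix $u_2\in(\chi(3\eta),1)$ and note that $dW=qe^g$. For small $\beta$, (8) gives $PW-W\le-cqe^g$ when $u\ge u_2$. It also gives $PW-W\le Cqe^g$ whenever $g$ exceeds a suitable constant. Below that constant, $W\le Cq$, and one step changes $W$ by a bounded factor. Hence, at every reachable state,
$$PW-W\le-cqe^g+Cqe^{u_2/\beta}.$$
By (5) and Lemma A.2, almost surely
$$\limsup_T\langle qe^g\rangle_T\le Ce^{-c/\beta}.\tag{12}$$

Now take $0<\delta<\chi(2\eta)$ with $u_1=\chi(2\eta)+\delta<1$. Define $\alpha$ by $\chi(2\eta\alpha(u))=u-\delta$ on $[2\delta,u_1]$, extended by constants. Then $\alpha=1$ on $[u_1,\infty)$. The nonincreasing function $e^{-g}F(g)$ is therefore constant for $g\ge u_1/\beta$, with value
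$$M_\beta=\exp\left(-\frac1\beta\int_0^{u_1}(1-\alpha(u))\,du\right)\le1.$$
It follows that $dF\ge cM_\beta$ and $F\le M_\beta(e^g+e^{u_1/\beta})$.

If $u\ge2\delta$, then (7) gives $PF-F\le-cdF+CqF$ for small $\beta$. If $u<2\delta$, then $PF-F+1\le Ce^{2\delta/\beta}\le Ce^{4\delta/\beta}d$. In both cases,
$$PF-F\le-cM_\beta+Ce^{4\delta/\beta}d+CM_\beta\,q\,(e^g+e^{u_1/\beta}).$$
Average over time. By (12) and Lemma A.2, the last term contributes at most $cM_\beta/2$ in the limit once $\beta$ is small. Therefore
$$\liminf_T\langle\varepsilon\rangle_T\ge\liminf_T\langle d\rangle_T\ge cM_\beta e^{-4\delta/\beta}\quad\text{a.s.}$$
As $\delta\to0$, the integral defining $M_\beta$ tends to $\Phi(\eta)$. ∎

**Lemma A.1 (Bounds on Reachable States).** Under REINFORCE with $0\le\beta\le1$:

1. $\|\Delta\theta\|_\infty\le C$ and $1-q\ge c$.
2. $\beta\|z\|_\infty\le C$, and so $\beta\log(1/p_j)\le C$ for every $j$.
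3. $z_b^{(t)}\ge-\log(1+Ct)$.

*Proof.* The increment bound follows from (4). Suppose $1-q\le e^{-L}/2$. For every good $j$ we then have $p_j\le q$ and $p_j/p_j^0\le1/2\le q/p_b^0$. Thus $\ell_b=\max_k\ell_k\ge0$, and $p_j\ell_j\le q\ell_b$. With $I$ the sampled arm and $r$ its reward,
$$\Delta(\theta_j-\theta_b)=\eta r(\mathbf 1\{I=j\}-p_j+q)+\eta\beta(q\ell_b-p_j\ell_j)\ge0.$$
So $1-q$ cannot decrease in this region. Elsewhere it changes by a bounded factor. This proves part 1.

For part 2, let $\beta>0$. Every arm satisfies $\Delta z_j\ge-\eta p_j(1+\beta\ell_j)$. Hence $z_j$ can decrease only when $z_j>\bar z-1/\beta\ge-L-1/\beta$. This gives $z_j\ge-C/\beta$. The upper bound follows from $\sum_jz_j=0$, and the bound on $p_j$ follows from (4).

For part 3, we have $-\Delta z_b\le\eta(1+L)q$, and $q\le e^{L+z_b}$ because $\max_jz_j\ge0$. Thus $e^{-z_b}$ grows by at most $C$ per step. ∎

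**Lemma A.2 (The Bad Arm Is Rare).** Fix $\gamma\in(0,1)$. For sufficiently small $\beta\ge0$,
$$\mathbb E\langle q\rangle_T\le C\left(\frac{\log(1+T)}T+e^{-\gamma/\beta}\right),\qquad\limsup_T\langle q\rangle_T\le Ce^{-\gamma/\beta}\quad\text{a.s.}$$

*Proof.* We have $\mathbb E\Delta z_b=-\eta q(1-q+\beta\ell_b)$. If $e^{-\gamma/\beta}\le q\le(1-\gamma)/2$, the bracket is at least $(1-\gamma)/2-\beta L$. If $q>(1-\gamma)/2$, it is at least $c-C\beta$. It is always at least $-C$ by Lemma A.1. Hence
$$\mathbb E\Delta z_b\le-cq+Ce^{-\gamma/\beta}.$$
Sum over time and use part 3 of Lemma A.1. For the almost sure statement, also apply Azuma's inequality to the bounded increments of $z_b$. ∎

**Lemma A.3 (Drift near a Single Arm).** Estimates (6)–(8) hold, and $\mathbb E|\Delta g|\le C(d+q)$.

*Proof.* If $g\le B$, then $d\ge c$ and the last claim is immediate. Assume $g>B$, so that the leader is unchanged after one step. For $m\in\{1,2\}$ put
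$$Y_m=-\sum_{j\in\mathcal J}\theta_j-m\log\sum_{j\in\mathcal J}e^{\theta_j},\qquad J_m(w)=\eta+m\log\big(1+w(e^\eta-1)\big).$$
Conservation of the logit sum gives $\Delta g=\Delta Y_1-\Delta\theta_b$ and $\Delta\log W=\Delta Y_2$. By Lemma A.1, $|\Delta\theta_b|\le Cq$.

For $j\in\mathcal J$ we have $\ell_j=\log w_j-g+O(1)$ and $w_j|\log w_j|\le1$. Therefore
$$\Delta\theta_j=\eta\mathbf 1\{I=j\}-\eta d\,[w_j(r-u)+O(\beta)].$$
If $I=j\in\mathcal J$, which has probability $dw_j$, then $\Delta Y_m=-J_m(w_j)+O(d)$. If $I\notin\mathcal J$, then
$$\Delta Y_m=\eta d\Big[(r-u)\sum_jw_j(1+mw_j)+O(\beta+d)\Big].$$
These formulas prove $\mathbb E|\Delta g|\le C(d+q)$. Since $\mathbb E[r\mathbf 1\{I\notin\mathcal J\}]=1-q-d$, they also give, uniformly in $a\in(0,1]$,
$$\mathbb Ee^{a\Delta Y_m}-1=d\sum_{j\in\mathcal J}w_j\Big[a\eta(1+mw_j)(1-q-u)-\big(1-e^{-aJ_m(w_j)}\big)\Big]+O\big(d(\beta+d)\big).\tag{13}$$

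For (8), take $m=2$ and $a=1$, drop the nonpositive term containing $q$, and apply Lemma C.1(i).

For $F$, the Lipschitz property of $\alpha$ gives $\Delta\log F=a\Delta g+O(\beta(\Delta g)^2)$. So $(PF-F)/F$ equals (13) with $m=1$, up to $O(q+\beta d)$. Lemma C.1(i) gives (7), and Lemma C.1(ii) gives (6) for $K\ge3$. For $K=2$ the only weight is $w=1$, where (i) is an equality, and this gives (6). ∎

## B Proofs of Theorem 2 and Corollary 3

### B.1 Notations and Setup

Here $\beta=\eta/(2\tau)$ and $\eta$ is small. Constants do not depend on $\eta$ unless indicated. Let $\mathbf g$ be the indicator vector of the good arms. Conditioning each term of (1) on its own sampled arm gives
$$\mathbb E\Delta\theta=\eta H(p)\big(h(q)\mathbf g-\beta z\big),\qquad h(q)=\rho\,\mathbb E[A(1,S+1)-A(0,S)],\tag{14}$$
where $S\sim\mathrm{Bin}(G-1,\rho(1-q))$. By (2), $h$ is a polynomial with a positive minimum $h_{\min}$ on $[0,1]$.

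Put $\omega_j=p_j(1-p_j)$. Then
$$|\Delta\theta_j|\le C\eta,\qquad\mathbb E(\Delta\theta_j)^2\le C\eta^2\omega_j.\tag{15}$$
For the reward term this follows from boundedness of $A$. For the KL term, $p_j\ell_j$ is the covariance under $p$ of $\ell$ and the indicator of $j$. Hence $(p_j\ell_j)^2\le\omega_j\sum_kp_k\ell_k^2\le C\omega_j$.

Define
$$x=z-\frac{h(0)}\beta\Big(\mathbf g-\frac K{K+1}\mathbf 1\Big),\qquad p^*=\operatorname{softmax}\Big(\theta^0+\frac{h(0)}\beta\mathbf g\Big).$$
Then $\sum_jx_j=0$, $p_j\propto p_j^*e^{x_j}$, and $p_b^*\le Ce^{-h(0)/\beta}$.

Let $y$ be the orthogonal projection of $(z_1,\dots,z_K)$ onto $\mathcal Y=\{y\in\mathbb R^K:\sum_jy_j=0\}$. Then $\|y\|_\infty\le2\|x\|_\infty$, and
$$\pi_j=\frac{\pi_j^0e^{y_j}}{Z(y)},\qquad Z(y)=\sum_j\pi_j^0e^{y_j}.$$

### B.2 Identifying the Long-Run Law

*Proof of Theorem 2.* Lemma B.1 below gives, almost surely,
$$\limsup_T\big\langle e^{20\|x\|_\infty}\big\rangle_T\le C.\tag{16}$$
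Since $q\le p_b^*e^{2\|x\|_\infty}$, it follows that
$$\limsup_T\big\langle q(1+\|x\|_\infty)\big\rangle_T\le Ce^{-h(0)/\beta}.\tag{17}$$
This proves the claim about $q$.

**The limiting equation.** For a good arm $j$, (14) reads
$$\mathbb E\Delta\theta_j=\eta p_jqh(q)-\eta\beta\Big[(1-q)(H(\pi)y)_j+p_jq\Big(\sum_{k\le K}\pi_kz_k-z_b\Big)\Big].$$
This equals $-\eta\beta(H(\pi)y)_j+O(\eta q(1+\|x\|_\infty))$.

With probability $1-O(q)$, all sampled arms are good. On that event they are i.i.d. from $\pi$ and independent of the rewards. So the second-moment matrix of the good increments is $\eta^2vH(\pi)+O(\eta^2q+\eta^3)$. For $f\in C_c^\infty(\mathcal Y)$, Taylor's formula now gives
$$\frac{Pf-f}{\eta\beta}=\mathcal Lf+O_f\Big(\eta+\frac{q(1+\|x\|_\infty)}\eta\Big),$$
where
$$\mathcal Lf=s\operatorname{tr}\big(H(\pi)\nabla^2f\big)-(H(\pi)y)\cdot\nabla f.$$

Fix a countable family of such $f$ that approximates every member of $C_c^\infty(\mathcal Y)$ in $C^2$ with a common compact support. By (5), (16) and (17), almost surely the empirical laws of $y$ are tight, and each of their limit points $\mu$ satisfies
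$$\int e^{\|y\|_\infty}d\mu\le C,\qquad\Big|\int\mathcal Lf\,d\mu\Big|\le C_f\,\eta\quad\text{for all $f$ in the family}.$$
These conditions define deterministic, uniformly tight sets of probability measures. Every limit of their members as $\eta\to0$ satisfies
$$\int\mathcal Lf\,d\mu=0\qquad\text{for all }f\in C_c^\infty(\mathcal Y).\tag{18}$$
It remains to show that (18) has a unique probability solution, under which $\pi$ has law (3).

**Uniqueness.** The matrix $H=H(\pi)$ is positive definite on $\mathcal Y$ and has norm at most $1$. If $s=0$, test (18) with radial nonincreasing functions that decrease strictly on arbitrarily large balls. Since $y^\top Hy>0$ for $y\ne0$, this forces $\mu=\delta_0$, as required.

Let $s>0$, and consider the probability density
$$\nu(y)\propto Z(y)^2e^{-\|y\|_2^2/(2s)}.$$
Because $H=\nabla^2\log Z$, we have
$$\operatorname{div}H=\nabla\operatorname{tr}H=\nabla(1-\|\pi\|_2^2)=-2H\pi.$$
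Also $H\nabla\log\nu=2H\pi-Hy/s$. These two identities give
$$\mathcal Lf=\frac s\nu\operatorname{div}(\nu H\nabla f),$$
so $\nu$ solves (18).

Conversely, we use elliptic regularity: a distributional solution of a homogeneous elliptic equation with smooth coefficients is smooth. Any probability solution of (18) therefore has density $\phi\nu$, where $\phi\ge0$ is smooth and $\operatorname{div}(\nu H\nabla\phi)=0$. Test this equation against $\zeta^2/(1+\phi)$, with $\zeta\in C_c^\infty(\mathcal Y)$. Cauchy–Schwarz gives
$$\int\zeta^2\,\frac{\nabla\phi^\top H\nabla\phi}{(1+\phi)^2}\,\nu\le4\int\|\nabla\zeta\|_2^2\,\nu.$$
Choose $\zeta=1$ on the ball of radius $R$, with $\|\nabla\zeta\|_2\le C/R$, and let $R\to\infty$. We obtain $\nabla\phi=0$, so $\phi=1$.

**The mixture.** Expand $Z^2=\sum_{i,j}\pi_i^0\pi_j^0e^{y_i+y_j}$, and let $\Pi$ be the projection onto $\mathcal Y$. Multiplying the Gaussian law $N(0,s\Pi)$ by $e^{y_i+y_j}$ shifts its mean to $s\Pi(e_i+e_j)$. It also multiplies its mass by
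$$\exp\big(\tfrac s2\|\Pi(e_i+e_j)\|_2^2\big)=e^{s(1-2/K)}e^{s\mathbf 1\{i=j\}}.$$
Softmax is unchanged by $\Pi$, so the law of $\pi$ under $\nu$ is (3). ∎

*Proof of Corollary 3.* The case $s=0$ of the formula is immediate. For $s>0$, use $\pi_i\pi_jZ^2=\pi_i^0\pi_j^0e^{y_i+y_j}$. The preceding calculation shows that $\mathbb E[\pi_i^\infty\pi_j^\infty]=\Pr(i_1=i,i_2=j)$. Summing over $i=j$ proves the formula. The threshold follows from $\|\pi\|_2^2\le\max_j\pi_j\le\|\pi\|_2$ and Jensen's inequality. ∎

**Lemma B.1 (Tightness Uniform in the Step Size).** For all sufficiently small $\eta$, (16) holds almost surely, with $C$ independent of $\eta$.

*Proof.* Let $\Lambda$ consist of the linear forms $-x_1,\dots,-x_{K+1}$ and $\frac3{2K}x_b$. Each form $\lambda$ involves one coordinate, denoted $j(\lambda)$. Put $N=\max_{\lambda\in\Lambda}\lambda(x)$. Since $\sum_jx_j=0$, we have $\|x\|_\infty\le KN$.

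**A bound at every state.** If $q\le\beta$, then $|h(q)-h(0)|\le C\beta$. If $q>\beta$, then
$$z_b-z_j\ge\log\beta-L\qquad(j\le K),\tag{19}$$
so $x_b-x_j\ge c/\beta$ and $N\ge c/\beta$. In either case, the coordinates of $h(q)\mathbf g-\beta z$ differ by at most $C\beta(1+N)$. By (14),
$$|\mathbb E\Delta\theta_j|\le C\eta^2(1+N)\omega_j.\tag{20}$$

**Nearly maximal forms have negative drift.** We claim that for every $R$ there is $N_0$ such that, for small $\eta$,
$$N\ge N_0,\quad\lambda(x)\ge\tfrac34N\quad\Longrightarrow\quad\mathbb E\Delta\lambda\le-R\eta^2\omega_{j(\lambda)}.\tag{21}$$
There are three cases.

1. Let $\lambda=-x_j$ with $j\le K$. Since $\max_{k\le K}x_k\ge-x_b/K\ge-2N/3$, (4) gives $\bar z-z_j\ge N/12-L$. Therefore
$$\mathbb E\Delta\theta_j=\eta p_j[qh(q)+\beta(\bar z-z_j)]\ge\eta\beta p_j(N/12-L).$$

2. Let $\lambda=\frac3{2K}x_b$, so that $x_b\ge KN/2$. Each good $j$ has $x_j\le-x_b+(K-1)N$, and hence $x_b-x_j\ge N$. Now
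$$\mathbb E\Delta\theta_b=-\eta q\sum_{j\le K}p_j[h(q)+\beta(z_b-z_j)].$$
The bracket equals $h(q)-h(0)+\beta(x_b-x_j)$. It is at least $\beta(N-C)$ if $q\le\beta$. By (19), it is at least $h_{\min}/2$ if $q>\beta$.

3. Let $\lambda=-x_b$. Then $x_b\le0\le\max_{k\le K}x_k$, so $q\le Ce^{-h(0)/\beta}\le\beta$. By (4), $\beta(\bar z-z_b)\ge h(0)+\beta(3N/4-L)$. Therefore
$$\mathbb E\Delta\theta_b=\eta q[\beta(\bar z-z_b)-(1-q)h(q)]\ge\eta\beta q(3N/4-C).$$

Since $\beta=\eta/(2\tau)$, each case gives (21).

**A Lyapunov function.** Put $\omega_j^*=p_j^*(1-p_j^*)$. For $a\in\{40K,160K\}$, define
$$V_a=\sum_{\lambda\in\Lambda}\frac{e^{a\lambda(x)}}{\omega^*_{j(\lambda)}}.$$
From $p_j\propto p_j^*e^{x_j}$ we get $e^{-4KN}\le\omega_j/\omega_j^*\le e^{4KN}$. By (15),
$$\mathbb Ee^{a\Delta\lambda}-1\le a\,\mathbb E\Delta\lambda+Ca^2\eta^2\omega_{j(\lambda)}.$$
Choose $R$ so large that the right side is at most $-\eta^2\omega_{j(\lambda)}$ whenever (21) applies.

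For $N\ge N_0$, every term of $V_a$ with $\lambda\ge3N/4$ then has negative drift, and at least one has $\lambda=N$. Bounding the other terms by (20), we obtain
$$PV_a-V_a\le\eta^2\big[-e^{(a-4K)N}+C(1+N)e^{(3a/4+4K)N}\big].$$
The first exponent is larger because $a\ge40K$. For $N<N_0$, (20) bounds the drift by $C\eta^2$. Thus, at every state,
$$PV_a-V_a\le\eta^2\big(C-e^{aN/2}\big).\tag{22}$$

**Time averages.** Summing (22) with $a=160K$ gives $\sum_{t<T}\mathbb Ee^{80KN_t}\le C(\eta)T$. Let $V=V_{40K}$. Since $V^2\le C(\eta)e^{80KN}$, summation by parts gives
$$\sum_{t\ge1}t^{-2}\,\mathbb EV(\theta^{(t)})^2<\infty.$$
The martingale strong law therefore applies to the differences $V(\theta^{(t+1)})-PV(\theta^{(t)})$. As $V\ge0$, it yields $\liminf_T\langle PV-V\rangle_T\ge0$ almost surely. Now (22) with $a=40K$ gives $\limsup_T\langle e^{20KN}\rangle_T\le C$, which implies (16). ∎

## C Technical Lemma

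**Lemma C.1.** Let $\eta>0$, $a\in(0,1]$, $w\in[0,1]$, $m\in\{1,2\}$, and $J_m(w)=\eta+m\log(1+w(e^\eta-1))$. Then:

(i) $1-e^{-aJ_m(w)}\ge a\eta(1+mw)\big[1-\chi((m+1)a\eta)\big]$, with equality at $w=1$.

(ii) $1-e^{-aJ_1(w)}\le a\eta(1+w)\big[1-(2a-1)\chi(\eta)\big]$.

*Proof.* Concavity of the logarithm gives $J_m(w)\ge\eta(1+mw)$, with equality at $w=1$. Part (i) follows because $1-e^{-x}=x(1-\chi(x))$ and $\chi$ is increasing.

For (ii), write $J=J_1(w)$ and $\vartheta=J/(\eta(1+w))$. The function
$$\psi(a)=1-\frac{1-e^{-aJ}}{a\eta(1+w)}=1-\vartheta+\vartheta\chi(aJ)$$
is concave on $[0,1]$. The inequality $1/(1+t)\ge1-t$ gives $1-e^{-J}\le(1+w)(1-e^{-\eta})$, so $\psi(1)\ge\chi(\eta)$. The inequality $\log t\le t-1$ gives
$$J=2\eta+\log\big(w+(1-w)e^{-\eta}\big)\le\eta(1+w)+(1-w)\eta\chi(\eta),$$
so $\psi(0)=1-\vartheta\ge-\chi(\eta)$. By concavity, $\psi(a)\ge(2a-1)\chi(\eta)$, which is (ii). ∎
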